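\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Tests of independence for non-stationary Gaussian paths\\ whose covariance cannot be estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pearson correlation of two independent non-stationary paths need not be small, however often the paths are observed. The usual remedies either specify the covariance of the paths or estimate it. We show that neither is necessary.

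Let $X$ be a Gaussian path observed at $n$ times. Suppose only that its covariance matrix is nonsingular and within a constant factor of some nonnegative combination of $N$ given covariance matrices. The weights are unknown and unrestricted, and $N$ may be far larger than $n$. We construct a correlation coefficient which is of order at most $\log(nN)/\sqrt n$ whenever the second path is independent of $X$, whatever the law of that path. It estimates a constant correlation coefficient with the same error. The bounds hold in finite samples and require no stationarity, mixing, smoothness or bound on the condition number.

The result extends to infinite families. One statistic, with error $O(\log n/\sqrt n)$, serves for all sums of processes with arbitrary stationary increments, arbitrary volatility, time-varying memory and any number of structural breaks, under any pattern of missing observations over a polynomial horizon. We also estimate and test $\beta$ in $Y=\beta X+U$, where the independent error path $U$ is arbitrary. A lower bound shows that a logarithmic loss is unavoidable. The statistics are built from the roots of a polynomial which has high total degree but low degree in every direction generating the model. In general, we do not know how to evaluate it efficiently.

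\textbf{Keywords:} Yule's nonsense correlation, spurious regression, non-stationary Gaussian processes, minimax testing, polynomial method, spectral sparsification

\textbf{Mathematics Subject Classification:} 62H20, 62M07, 62C20, 60G15
\end{abstract}

\section{Introduction}

When two real-valued processes $X$ and $Y$ are observed at times $t_1<\dots<t_n$, their association is usually measured by
\[
\rho_n=\frac{\sum_k (X(t_k)-\bar X)(Y(t_k)-\bar Y)}{\sqrt{\sum_k (X(t_k)-\bar X)^2}\,\sqrt{\sum_k (Y(t_k)-\bar Y)^2}},
\]
where the bars denote averages over the observation times. For independent stationary sequences with short memory, $\rho_n$ is of order $n^{-1/2}$. Yule \cite{Yule} found in 1926 that for independent random walks it stays widely spread. The consequences for regression were worked out in \cite{GN,Phillips}, and the variance of the limiting law was computed in \cite{ESW}.

Ernst, Viens and Yan \cite{EVY} asked how independence can be tested from one pair of non-stationary Gaussian paths, and they stressed the danger of a misspecified model. They proved limit theorems for the discretization error of $\rho_n$, for Brownian motion and for fractional Brownian motion (fBm) with known Hurst parameter $H>1/2$, and derived a test from them. That test is calibrated by the exact covariance. It is also not consistent, since by their Theorems 1.1 and 1.2 its statistic is bounded in probability under the alternatives. Boguslavskaya \cite{Bog} found that for Brownian paths its discrete version has limiting power below the nominal five per cent, and constructed optimal tests for L\'evy processes and for a model of transformed fBm. The question behind \cite{EVY} therefore remains: how little must be known about the covariance of a non-stationary path for its correlation with another path to be testable?

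We show that very little is needed. Think of $X$ as a sum of independent Gaussian components, each a random multiple of a shape taken from a known list. The shapes may be sinusoids, steps, spikes, responses of linear filters, or any other vectors. The variances of the components are arbitrary. There are then at least as many nuisance parameters as observations, and the covariance cannot be estimated consistently, even if it is known to be diagonal. Nevertheless, correlation can be estimated and tested at the rate $n^{-1/2}$, up to a factor which is the logarithm of the length of the list. This remains true if the model is correct only up to a constant factor in the order of quadratic forms.

Earlier work follows three routes. The first is to whiten the series by an estimated filter \cite{Haugh,Hong}, which needs a covariance that can be estimated. Standard autocorrelation-robust tests can have size one or infimal power zero already over the AR(1) family \cite{PP}. Self-normalization accommodates very general volatility when the series are serially uncorrelated \cite{GLP}.

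The second route is to compare the data with their time shifts \cite{Harris,YS}. This controls the level in finite samples when one of the series is stationary. Yao and Zhou \cite{YZ} obtained consistency in this way for jointly stationary ergodic pairs without common nontrivial eigenvalues. Their processes need not be Gaussian, but stationarity is essential and there is no rate.

The third route treats the pair as one sample of a matrix normal law, with the temporal covariance $K$ as a nuisance parameter \cite{Efron,Zhou}. The accuracy of the sample correlation is then governed by the effective sample size $(\tr K)^2/\tr K^2$, which stays bounded for Brownian motion. For unrestricted $K$, Hoff \cite{Hoff} proved negative results for invariant tests. We know of no earlier procedure that is uniformly consistent over the classes treated here.

Our method does not estimate $K$. As in \cite{GK}, a correlation can be recovered by applying a measure of scale to linear combinations of $X$ and $Y$. The measure may have any bias depending on $K$, because the bias cancels, but it must concentrate. We use $|P(X)|^{1/m}$, where $P$ is a homogeneous polynomial of degree $m$. For a general polynomial, $\log|P(X)|$ has fluctuations of order at most $m$ \cite{CW}, and this cannot be improved. We choose $P$ of degree $n-1$ with only logarithmic degree along every shape in the list. It exists by the dimension count familiar from the method of multiplicities \cite{DKSS}. The theorem of Batson, Spielman and Srivastava \cite{BSS} then reduces the analysis to $4n$ of the shapes, whatever the variances are. Each has a logarithmic influence on $\log|P(X)|$, so the fluctuations are only of order $\sqrt n$ times a logarithm.

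The rest of this section states the results and the tests. Section \ref{sec:one} proves the concentration inequality for one path, and Section \ref{sec:two} applies it to pairs. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:comp} discusses computation.

\subsection{Notation and main results}

From now on $X,Y\in\R^n$ are the vectors of observations, and $n\ge2$. The letters $C$ and $c$ denote positive absolute constants which may change from line to line. We write $K\preceq K'$ if $K'-K$ is positive semidefinite.

A \emph{dictionary} is any spanning subset $\A$ of $\R^n$, and its elements are called \emph{atoms}. Let $\mathcal C(\A)$ be the closed convex cone generated by the matrices $aa\tp$, $a\in\A$. It contains the covariance of every Wiener integral $\int_\A a\,W(da)$, whatever the control measure of $W$. For $\kappa\ge1$, our model is
\[
\K(\A,\kappa)=\{K\text{ positive definite}:\ K_0\preceq K\preceq\kappa K_0\text{ for some }K_0\in\mathcal C(\A)\}.
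\]
The number $\kappa$ is the tolerance for misspecification. We measure the size of $\A$ by
\[
q(\A)=\min\{j\ge1:\ h_\A(j)<2^j\},\qquad\text{where}\quad h_\A(j)=\dim\operatorname{span}\{a^{\otimes j}:a\in\A\}.
\]
This is finite because $h_\A$ grows polynomially. For a finite dictionary, $q(\A)\le1+\log_2|\A|$.

Let $q\ge1$. A nonzero real homogeneous polynomial $P$ on $\R^n$, of degree $m\ge n/2$, is \emph{$q$-admissible} for $\A$ if $t\mapsto P(x+ta)$ has degree at most $q$ for all $x\in\R^n$ and $a\in\A$. Given such a polynomial, let $\lambda_1,\dots,\lambda_m$ be the roots of
\[
\lambda\longmapsto P(Y-\lambda X),
\]
with each root in the lower half-plane replaced by its conjugate. For $b\in\R$ and $s>0$, put
\[
w(\lambda)=\frac{1+i\lambda}{1-i\lambda},\qquad
\Psi(b,s)=\frac1m\sum_{j=1}^m\im w\Big(\frac{\lambda_j-b}{s}\Big),\qquad
\hat s=\Big|\frac{P(Y)}{P(X)}\Big|^{1/m}.
\]
Our correlation coefficient, and a companion statistic which scans over scales, are
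\begin{equation}\label{def:rho}
\hat\rho=\frac{2\Psi(0,\hat s)}{1+\Psi(0,\hat s)^2},\qquad S=\max_{j\in\mathbb Z,\ |j|\le n}|\Psi(0,2^j\hat s)|.
\end{equation}
In all our models $P(X)\ne0$ almost surely. If $P(Y)=0$, we set $\hat\rho=S=0$.

We say that $X\sim\N(0,K)$ and $Y$ have \emph{constant correlation coefficient} $r\in[-1,1]$ if they are centered and jointly Gaussian, with $\operatorname{Cov}(Y)=\sigma^2K$ and $\operatorname{Cov}(X,Y)=r\sigma K$ for some $\sigma>0$. This is the model of \cite{EVY}, except that $K$ and $\sigma$ are now unknown. Finally, let
\[
\varepsilon(\delta)=q\sqrt{\frac{\kappa\log(1/\delta)}{n}},\qquad 0<\delta\le1/3.
\]

\begin{theorem}\label{thm:main}
Let $\A$ be any dictionary, and let $X\sim\N(0,K)$ with $K\in\K(\A,\kappa)$.
\begin{enumerate}
\item There is a $q(\A)$-admissible polynomial for $\A$.
\item Let $\hat\rho$ be computed from a $q$-admissible polynomial. If $Y$ is any random vector independent of $X$, then
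\[
\Prob\big(|\hat\rho|>C\varepsilon(\delta)\big)\le\delta.
\]
\item If instead $X$ and $Y$ have constant correlation coefficient $r$, then
\[
\Prob\big(|\hat\rho-r|>C\varepsilon(\delta)\big)\le\delta.
\]
\end{enumerate}
\end{theorem}

Even when $K$ is known, the error in estimating $r$ near zero is at least of order $n^{-1/2}$. So knowledge of $K$ is worth at most a factor $Cq(\A)\sqrt\kappa$.

The second theorem allows the two paths to have unrelated laws under the alternative as well. Let $R(b)$ be the least radius of a closed disc centered at $b$ which contains at least $9m/10$ of the $\lambda_j$. Define
\begin{equation}\label{def:beta}
M(b)=\sup_{0<s\le44R(b)}s|\Psi(b,s)|,\qquad \hat\beta=\sup_{b\in\R}\big(b-2M(b)\big),
\end{equation}
with $M(b)=0$ if $R(b)=0$. The function $M$ is continuous, so $\hat\beta$ is measurable.

\begin{theorem}\label{thm:reg}
Let $P$ be $q$-admissible for $\A$, and let $X\sim\N(0,K)$ with $K\in\K(\A,\kappa)$. Let $Y=\beta X+U$, where $U$ is any random vector independent of $X$, and put $\tau=(U\tp K^{-1}U/n)^{1/2}$. There are absolute constants $C_1,C,c$ such that the following hold conditionally on $U$.
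\begin{enumerate}
\item If $\varepsilon(\delta)\le c$, then with probability at least $1-\delta$,
\[
|\hat\beta-\beta|\le C\kappa q^2\tau\sqrt{\log(1/\delta)/n}.
\]
\item If $\beta=0$, then $S>C_1\varepsilon(\delta/n)$ with probability at most $\delta$.
\item If $\varepsilon(\delta/n)\le c$ and $|\beta|>C\kappa q^2\tau\sqrt{\log(n/\delta)/n}$, then $S>C_1\varepsilon(\delta/n)$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

For comparison, suppose that we knew $K$, applied $K^{-1/2}$ to both paths, and used least squares. The error would be $X\tp K^{-1}U/X\tp K^{-1}X$, which is of order $\tau/\sqrt n$. The estimator $\hat\beta$ matches this up to the factor $\kappa q^2$, and it uses none of $K$, $\kappa$ and $\tau$.

The third theorem shows that the size of the dictionary must enter the rate. Write $\E_{K,r}$ for expectation in the constant correlation model with $\sigma=1$.

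\begin{theorem}\label{thm:lower}
For all integers $2\le d\le n$, there is a dictionary $\A$ of at most $nd^{13d}$ atoms such that, with $r=c\sqrt{d/n}$, every test $\varphi(X,Y)\in[0,1]$ satisfies
\[
\sup_{K\in\K(\A,1)}\E_{K,0}\,\varphi+\sup_{K\in\K(\A,1)}\E_{K,r}(1-\varphi)\ge\frac12.
\]
\end{theorem}

\begin{remark}
For large $n$ and $N\ge n^2$, the smallest correlation detectable for every dictionary of $N$ atoms thus lies between
\[
c\min\Big\{1,\sqrt{\frac{\log N}{n\log\log N}}\Big\}\qquad\text{and}\qquad \frac{C\log N}{\sqrt n}.
\]
The rate $n^{-1/2}$ is unattainable already for $N=n^2$. Taking $d=n$ shows that no test is uniformly consistent if $K$ is unrestricted. We have not determined the exact power of $\log N$.
\end{remark}

\subsection{Versions of the results for specific processes}

\begin{corollary}\label{cor:vc}
Let $K_1,\dots,K_N$ be positive semidefinite $n\times n$ matrices with nonsingular sum. There is one polynomial for which Theorems \ref{thm:main} and \ref{thm:reg} hold with $q\le1+\log_2(nN)$, for every positive definite $K$ such that
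\[
\sum_jv_jK_j\preceq K\preceq\kappa\sum_jv_jK_j\qquad\text{for some }v_1,\dots,v_N\ge0.
\]
In particular, $\hat\rho$ is uniformly consistent if $\kappa$ is bounded and $\log N=o(\sqrt n)$.
\end{corollary}

For time series, it is more natural to use an infinite dictionary. Let the observation times be any $n$ of the integers $1,\dots,T$, and let $2\le k\le T$. Let $\A_k$ consist of the restrictions to these times of all sequences
\[
a(t)=\mathbf 1_I(t)\,\pi_{t-s},\qquad\text{where}\quad \sum_{j\ge0}\pi_jz^j=(1-z)^{-\gamma}\frac{\Theta(z)}{\Phi(z)},\quad \pi_j=0\text{ for }j<0.
\]
Here $1\le s\le T$, $I$ is a subinterval of $\{1,\dots,T\}$, $\gamma\in\R$, and $\Theta,\Phi$ are real polynomials of degree at most $k$ with $\Phi(0)=1$. Unit and explosive roots are allowed.

\begin{corollary}\label{cor:ts}
For every choice of observation times, $q(\A_k)\le Ck\log T$. The cone $\mathcal C(\A_k)$ contains the covariance of each of the following centered Gaussian sequences:
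\begin{enumerate}[(a)]
\item any stationary sequence, and any sequence started from zero with stationary increments, such as fBm with any $H\in(0,1)$;
\item any sequence with independent values or independent increments, with arbitrary variances;
\item $X(t)=\sum_{s=1}^t\pi^{(s)}_{t-s}\xi_s$, where the $\xi_s$ are independent and each filter $\pi^{(s)}$ has its own parameters $\gamma,\Theta,\Phi$;
\item $X(t)=Z(\varrho^{\,t})$, where $\varrho>0$ and $Z$ is any self-similar process, of any index;
\item any finite sum of independent sequences of the above kinds, each multiplied by the indicator of an interval.
\end{enumerate}
\end{corollary}

Thus a single statistic has error $O(k\sqrt\kappa\log T/\sqrt n)$ for every nondegenerate process whose covariance is within a factor $\kappa$ of one in this list. It need not be told which components are present or where the breaks are. Case (d) gives a test that assumes only Gaussianity, nondegeneracy and self-similarity, the last being the property that \cite{EVY} proposes as a safer basis for inference than the behavior of increments.

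\subsection{Hypothesis testing}

A test of independence at level $\alpha\le1/3$ proceeds as follows.
\begin{enumerate}[(1)]
\item Before seeing the data, choose $\A$ and $\kappa$, and find an admissible polynomial $P$.
\item Compute the roots of $P(Y-\lambda X)$, and from them $\hat\rho$.
\item Reject if $|\hat\rho|>C\varepsilon(\alpha)$, with $C$ as in Theorem \ref{thm:main}.
\end{enumerate}
The level holds for every $n$, every $K\in\K(\A,\kappa)$ and every law of $Y$. Under constant correlation, the power is at least $1-\alpha$ once $|r|>2C\varepsilon(\alpha)$, and $\hat\rho\pm C\varepsilon(\alpha)$ is a confidence interval for $r$. If the two paths may have different laws under the alternative, one rejects instead when $S>C_1\varepsilon(\alpha/n)$.

\begin{remark}
A linear map does not increase $h_\A$. Hence an unknown mean or trend in a known subspace can be projected out first. Since the bounds are uniform in $K$, they also apply when the hypotheses hold conditionally on a random $K$, as with a common stochastic volatility independent of the driving noise.
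\end{remark}

\section{Results on a single path}\label{sec:one}

In this section we construct $P$ and prove that $\log|P(X)|$ concentrates uniformly over the model.

\subsection{Construction of the polynomial}

Part 1 of Theorem \ref{thm:main} is the case of one dictionary in the following lemma.

\begin{lemma}\label{lem:poly}
Let $(\A^{(l)})$ be finitely or countably many dictionaries, and let $q_l$ be positive integers with $\sum_lh_{\A^{(l)}}(q_l)2^{-q_l}<1$. Then some polynomial of degree $n-1$ is $q_l$-admissible for $\A^{(l)}$ for every $l$.
\end{lemma}

\begin{proof}
Let $\mathcal P_j$ be the space of real homogeneous polynomials of degree $j$ on $\R^n$, with $\mathcal P_j=\{0\}$ for $j<0$. Put $m=n-1$. For $1\le j\le m$,
\[
\frac{\dim\mathcal P_{j-1}}{\dim\mathcal P_j}=\frac{j}{j+n-1}\le\frac12.
\]
Hence $\dim\mathcal P_{m-j}\le2^{-j}\dim\mathcal P_m$ for all $j\ge0$.

The directional derivative $\partial_a^j:\mathcal P_m\to\mathcal P_{m-j}$ depends linearly on $a^{\otimes j}$. So the conditions $\partial_a^{q_l}P=0$, for all $a\in\A^{(l)}$, define a subspace of codimension at most $h_{\A^{(l)}}(q_l)2^{-q_l}\dim\mathcal P_m$. These codimensions add up to less than $\dim\mathcal P_m$. The subspaces therefore have a nonzero common element, and it has the required properties.
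\end{proof}

\begin{lemma}\label{lem:order}
Suppose that $\A$ lies in the union of the images of $N$ polynomial maps $\R^d\to\R^n$ of degree at most $D$, where $d,D\ge1$. Put $L=\log_2N+d\log_2(8dD)$. Then $h_\A(j)\le2^{L+j/4}$ for all $j\ge1$, and $q(\A)\le2L$.
\end{lemma}

\begin{proof}
If $f$ is one of the maps, then $f^{\otimes j}$ is a polynomial map of degree at most $Dj$. Its values lie in the span of its coefficients, of which there are at most $(Dj+1)^d$. Using $x\le2^x$, we obtain
\[
h_\A(j)\le N(2Dj)^d=N(8dD)^d\Big(\frac j{4d}\Big)^d\le2^{L+j/4}.
\]
This is less than $2^j$ for $j=\lfloor4L/3\rfloor+1$, which is at most $2L$ because $L\ge3$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:vc} and \ref{cor:ts}]
For Corollary \ref{cor:vc}, take as atoms the columns of the matrices $K_j^{1/2}$.

For Corollary \ref{cor:ts}, note that $\pi_j$ is a polynomial of degree at most $j+1$ in $\gamma$ and the coefficients of $\Theta$ and $\Phi$. There are at most $T^3$ pairs $(s,I)$. Lemma \ref{lem:order}, with $N=T^3$, $d=2k+2$ and $D=T$, gives the bound on $q(\A_k)$.

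By Herglotz's theorem, a stationary covariance lies in the closed cone generated by the atoms $\cos\omega t$ and $\sin\omega t$. These belong to $\A_2$, with $s=1$, $\gamma=0$ and $\Phi(z)=1-2z\cos\omega+z^2$. Their partial sums correspond to $\gamma=1$. This proves (a). For (b), use spikes and steps, and (c) holds by definition. In (d), if $Z$ has index $H$, then $\varrho^{-Ht}Z(\varrho^{\,t})$ is stationary. The atoms needed are $\varrho^{Ht}\cos\omega t$ and $\varrho^{Ht}\sin\omega t$, which again belong to $\A_2$. Finally, multiplying an atom by the indicator of an interval gives an atom or zero, and a convex cone is closed under addition. This proves (e).
\end{proof}

One need not choose $k$ in advance. If $L_k$ is the value of $L$ for $\A_k$, then Lemma \ref{lem:poly} with $q_k=\lceil4(L_k+k)/3\rceil$ gives one polynomial that is $Ck\log T$-admissible for every $\A_k$.

\subsection{Representation of the path by few atoms}

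We use the following case of \cite[Theorem 3.1]{BSS}. If finitely many vectors $v_j\in\R^n$ satisfy $\sum v_jv_j\tp=I$, then there are weights $s_j\ge0$, at most $4n$ of them nonzero, such that $I\preceq\sum s_jv_jv_j\tp\preceq9I$.

\begin{lemma}\label{lem:sparse}
Let $K\in\K(\A,\kappa)$. There is an $n\times J$ matrix $B$, with $J\le4n$, whose columns are multiples of atoms and which satisfies
\begin{equation}\label{eq:B}
BB\tp\preceq K\preceq18\kappa BB\tp.
\end{equation}
Moreover, $\N(0,K)$ is the law of $B(g+\eta)$, where $g\sim\N(0,I_J)$ and $\eta\sim\N(0,\Gamma)$ are independent and $\Gamma\preceq18\kappa I_J$.
\end{lemma}

\begin{proof}
Choose $K_0\in\mathcal C(\A)$ with $K_0\preceq K\preceq\kappa K_0$. It is positive definite. By approximating $\frac34K_0$, we find a finite nonnegative combination $K_1$ of matrices $aa\tp$ with $K_1\preceq K_0\preceq2K_1$. Apply the cited theorem after the change of variables $K_1^{-1/2}$, and divide the weights by $9$. This gives $B$ with $BB\tp\preceq K_1\preceq9BB\tp$, and \eqref{eq:B} follows.

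Put $B^+=B\tp(BB\tp)^{-1}$ and $\Gamma=B^+(K-BB\tp)(B^+)\tp$. Then $\Gamma$ is positive semidefinite and $B(I+\Gamma)B\tp=K$. Also $\Gamma\preceq18\kappa B\tp(BB\tp)^{-1}B\preceq18\kappa I$.
\end{proof}

The matrix $B$ depends on the unknown $K$, but it is used only in the proofs.

\subsection{Concentration of the logarithm}

\begin{lemma}\label{lem:one}
Let $g\sim\N(0,1)$, and let $f$ be a nonzero complex polynomial of degree at most $q$. There is an absolute constant $C_0$ such that
\begin{gather}
\E\exp\Big(\frac{\big|\log|f(g)|-\E\log|f(g)|\big|}{C_0q}\Big)\le2,\label{eq:psi1}\\
\big|\E\log|f(g+z)|-\E\log|f(g+z')|\big|\le2q|z-z'|,\qquad z,z'\in\C.\label{eq:lip1}
\end{gather}
Furthermore, $\log|Q|$ is integrable for every nonzero complex polynomial $Q$ in finitely many independent standard normal variables.
\end{lemma}

\begin{proof}
For $z\in\C$, let $\xi_z=\log\big(|g-z|/(1+|z|)\big)$. Then $\xi_z\le\log(1+|g|)$. For $0<t\le1/2$, the event $\{\xi_z\le\log t\}$ confines $g$ to an interval of length at most $2t(1+|z|)$, on which $1+|g|\ge(1+|z|)/2$. The normal density at $x$ is at most $1/(1+|x|)$, so this event has probability at most $4t$. Thus $|\xi_z|$ has exponential tails uniformly in $z$, and $\E\exp(|\xi_z-\E\xi_z|/C_0)\le2$ for some $C_0$. After factoring $f$, the centered variable in \eqref{eq:psi1} is a sum of at most $q$ variables $\xi_z-\E\xi_z$. Convexity gives \eqref{eq:psi1}.

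On the upper half-plane, $V(z)=\E\log|g+z|$ is the real part of a holomorphic function with derivative
\[
\E\frac1{g+z}=-i\int_0^\infty e^{itz-t^2/2}\,dt.
\]
The modulus of this derivative is at most $\sqrt{\pi/2}<2$. So $V$ is $2$-Lipschitz there. This extends to the real axis by monotone convergence, and to $\C$ because $V(\bar z)=V(z)$. Summing over the roots of $f$ gives \eqref{eq:lip1}.

The positive part of $\log|Q|$ is integrable. Let $Q_0$ be the leading coefficient of $Q$ in its last variable. Since $\E\log|g-z|\ge\E\xi_z\ge-C$, factoring in that variable gives $\E\log|Q|\ge\E\log|Q_0|-C\deg Q$. Induction on the number of variables finishes the proof.
\end{proof}

From here to the end of Section \ref{sec:two}, $P$ is $q$-admissible for $\A$, and $X\sim\N(0,K)$ with $K\in\K(\A,\kappa)$. We write $\|\cdot\|_p$ for the $L^p$ norm, and
\[
\ell(x)=\frac1m\log|P(x)|,\qquad \epsilon_p=q\sqrt{\kappa p/n}.
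\]
Note that $\ell(tx)=\ell(x)+\log|t|$. By Lemma \ref{lem:one}, $\ell(X+z)$ is integrable for every $z\in\C^n$.

\begin{proposition}\label{prop:conc}
For all $u\in\R^n$, $1\le p\le n$ and $\zeta\in\C$,
\begin{gather}
\|\ell(X+u)-\E\ell(X+u)\|_p\le C\epsilon_p,\label{eq:conc}\\
|\E\ell(X+\zeta u)-\E\ell(X)|\le Cq\sqrt\kappa\,|\zeta|\,(u\tp K^{-1}u/n)^{1/2}.\label{eq:shift}
\end{gather}
\end{proposition}

\begin{proof}
Write $X=B(g+\eta)$ as in Lemma \ref{lem:sparse}, and let $Q(z)=P(Bz)$. Since $B$ has rank $n$, the polynomial $Q$ is nonzero. By admissibility, it has degree at most $q$ in each of its $J$ variables. Put $F(z)=\E\log|Q(g+z)|$ for $z\in\C^J$. Change one coordinate of $z$ at a time, and apply \eqref{eq:lip1} conditionally on the other coordinates of $g$. This gives
\begin{equation}\label{eq:lipF}
|F(z)-F(z')|\le2q\sum_{j=1}^J|z_j-z_j'|\le4q\sqrt n\,|z-z'|.
\end{equation}
Let $v=B^+u$. Then $Bv=u$, and $|v|^2=u\tp(BB\tp)^{-1}u\le18\kappa\,u\tp K^{-1}u$ by \eqref{eq:B}. Since $m\,\E\ell(X+\zeta u)=\E F(\eta+\zeta v)$ and $m\ge n/2$, inequality \eqref{eq:shift} follows from \eqref{eq:lipF}.

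For \eqref{eq:conc}, let $\xi=m\,\ell(X+u)=\log|Q(g+\eta+v)|$. Let $\mathcal F_j=\sigma(\eta,g_1,\dots,g_j)$, and let $\E_j$ denote integration in $g_j$ alone. Then
\[
\xi-F(\eta+v)=\sum_{j=1}^Jd_j,\qquad d_j=\E(\xi\mid\mathcal F_j)-\E(\xi\mid\mathcal F_{j-1})=\E(\xi-\E_j\xi\mid\mathcal F_j).
\]
By \eqref{eq:psi1} and Jensen's inequality, $\E(e^{|d_j|/(C_0q)}\mid\mathcal F_{j-1})\le2$. The conditional mean of $d_j$ is zero. Expanding the exponential therefore gives
\[
\E(e^{td_j}\mid\mathcal F_{j-1})\le1+(C_0qt)^2\qquad\text{for }|t|\le1/(C_0q).
\]
Next we use Gaussian concentration \cite[Theorem 5.5]{BLM}: an $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{t(f-\E f)}\le e^{t^2L^2/2}$. By \eqref{eq:lipF} and $\Gamma\preceq18\kappa I$, this applies to $F(\eta+v)$ with $L^2\le C\kappa nq^2$. Together, the two estimates yield
\[
\E e^{t(\xi-\E\xi)}\le\exp(C\kappa nq^2t^2)\qquad\text{for }|t|\le1/(C_0q).
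\]
Take $t=(C_0q)^{-1}\sqrt{p/(\kappa n)}$, so that $\E e^{t|\xi-\E\xi|}\le2e^{Cp}$. Since $x^p\le p^pe^x$ for $x\ge0$, we obtain $\|\xi-\E\xi\|_p\le Cp/t\le Cq\sqrt{\kappa np}$. Dividing by $m$ proves \eqref{eq:conc}.
\end{proof}

\section{Results on pairs of paths}\label{sec:two}

We first express the statistics as averages of $\ell$, so that Proposition \ref{prop:conc} applies to them. We pass from moments to probabilities by Markov's inequality in the form $\Prob(|\xi|>e\|\xi\|_p)\le e^{-p}$. For a variable bounded by an absolute constant, the bound $\|\xi\|_p\le C\epsilon_p$ is automatic when $p>n$.

\subsection{Representation of the statistics as Fourier coefficients}

On the closed upper half-plane, we have $|1-i\lambda|\ge\max(1,|\lambda|)$ and
\begin{equation}\label{eq:w}
w(\lambda)=\frac{1-|\lambda|^2+2i\re\lambda}{|1-i\lambda|^2},\qquad |w|\le1,\qquad w'(\lambda)=\frac{2i}{(1-i\lambda)^2},\qquad \lambda w'(\lambda)=\frac{w(\lambda)^2-1}2.
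\end{equation}
For $k\in\{1,2\}$, put $W_k(s)=m^{-1}\sum_jw(\lambda_j/s)^k$. Then
\begin{equation}\label{eq:ds}
\Psi(0,s)=\im W_1(s),\qquad s\,\partial_s\Psi(0,s)=-\tfrac12\im W_2(s).
\end{equation}
In particular, $\Psi(0,s)$ is a $\frac12$-Lipschitz function of $\log s$.

\begin{lemma}\label{lem:fourier}
Let $Z_\phi=X\cos\phi+s^{-1}Y\sin\phi$. If $P(X)\ne0$, then
\[
W_k(s)=\frac{(-1)^{k+1}k}{\pi}\int_0^{2\pi}\ell(Z_\phi)e^{2ik\phi}\,d\phi,\qquad \frac1{2\pi}\int_0^{2\pi}\ell(Z_\phi)\,d\phi\ge\ell(X)-\log2.
\]
\end{lemma}

\begin{proof}
By homogeneity, $|P(Z_\phi)|=|P(X)|\prod_j|\cos\phi+s^{-1}\lambda_j\sin\phi|$. Conjugating a root does not change its factor. For $\im\lambda\ge0$,
\[
\cos\phi+\lambda\sin\phi=\tfrac12e^{i\phi}(1-i\lambda)\big(1+w(\lambda)e^{-2i\phi}\big).
\]
Hence, with convergence in $L^2(0,2\pi)$,
\begin{equation}\label{eq:series}
\log|\cos\phi+\lambda\sin\phi|=\log\frac{|1-i\lambda|}2+\sum_{k\ge1}\frac{(-1)^{k+1}}k\re\big(w(\lambda)^ke^{-2ik\phi}\big).
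\end{equation}
Averaging over $\lambda=\lambda_j/s$ proves both claims.
\end{proof}

If $Y$ is fixed or Gaussian, the positive part of $\ell(Z_\phi)$ is integrable with respect to $d\phi\,d\Prob$. By the inequality in the lemma, so is the negative part. We may therefore exchange the integral over $\phi$ with the expectation.

\subsection{Concentration of the correlation: Proof of Theorem \ref{thm:main}}

\subsubsection{Independence case}

\begin{lemma}\label{lem:null}
Let $Y=y$ be fixed. For $s>0$, $k\in\{1,2\}$ and $p\ge1$,
\[
\E\im W_k(s)=0,\qquad \|W_k(s)-\E W_k(s)\|_p\le C\epsilon_p.
\]
If $P(y)\neq0$, then also $\|\Psi(0,t\hat s)\|_p\le C\epsilon_p$ for every fixed $t>0$.
\end{lemma}

\begin{proof}
We may assume $p\le n$. Replacing $X$ by $-X$ preserves its law and replaces the $\lambda_j$ by $-\bar\lambda_j$. Since $w(-\bar\lambda)=\overline{w(\lambda)}$, the mean of $\im W_k(s)$ is zero. For almost every $\phi$,
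\[
\ell(Z_\phi)=\log|\cos\phi|+\ell(X+s^{-1}y\tan\phi).
\]
The second claim thus follows from Lemma \ref{lem:fourier}, \eqref{eq:conc} and Minkowski's inequality.

For the last claim, put $s_0=\exp(\ell(y)-\E\ell(X))$. Then $\log(\hat s/s_0)=\E\ell(X)-\ell(X)$, so \eqref{eq:ds} gives
\[
|\Psi(0,t\hat s)|\le|\im W_1(ts_0)|+\tfrac12|\ell(X)-\E\ell(X)|.
\]
Both terms have $L^p$ norm at most $C\epsilon_p$.
\end{proof}

To prove Part 2 of Theorem \ref{thm:main}, condition on $Y=y$. If $P(y)=0$, then $\hat\rho=0$. Otherwise $|\hat\rho|\le2|\Psi(0,\hat s)|$, and we apply the lemma with $p=\log(1/\delta)$.

\subsubsection{Constant correlation case}

Take $s=\sigma$ in Lemma \ref{lem:fourier}, and let $\lambda_*=r+i\sqrt{1-r^2}$. The vector $Z_\phi$ is centered Gaussian with covariance
\[
(1+r\sin2\phi)K=|\cos\phi+\lambda_*\sin\phi|^2K.
\]
For almost every $\phi$, the variable $\ell(Z_\phi)$ therefore has the law of $\ell(X)+\log|\cos\phi+\lambda_*\sin\phi|$. The unknown number $\E\ell(X)$ does not depend on $\phi$, so it does not contribute to the Fourier coefficient. By \eqref{eq:series} and \eqref{eq:w},
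\[
\E\Psi(0,\sigma)=\im w(\lambda_*)=\frac r{1+\sqrt{1-r^2}}=:\theta,\qquad\text{and}\qquad \frac{2\theta}{1+\theta^2}=r.
\]
Let $1\le p\le n$. By \eqref{eq:conc} and Minkowski's inequality, $\|\Psi(0,\sigma)-\theta\|_p\le C\epsilon_p$. The vectors $X$ and $Y/\sigma$ have the same law, so
\[
\|\log(\hat s/\sigma)\|_p=\|\ell(Y/\sigma)-\ell(X)\|_p\le C\epsilon_p.
\]
By \eqref{eq:ds}, it follows that $\|\Psi(0,\hat s)-\theta\|_p\le C\epsilon_p$. The map $x\mapsto2x/(1+x^2)$ is $2$-Lipschitz. Hence $\|\hat\rho-r\|_p\le C\epsilon_p$ for $p\le n$, and so for all $p\ge1$. Taking $p=\log(1/\delta)$ proves Part 3. \qed

\subsection{An arbitrary error path: Proof of Theorem \ref{thm:reg}}

We begin with two deterministic facts. The second shows that $M(\beta)$ bounds the error of $\hat\beta$.

\begin{lemma}\label{lem:det}
Let $b,b'\in\R$.
\begin{enumerate}
\item If $s>0$ and $s\ge4(R(b)+|b-b'|)$, then $s|\Psi(b,s)-\Psi(b',s)|\ge0.7|b-b'|$.
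\item We have $|b-b'|\le2M(b)+2M(b')$. Consequently, $|\hat\beta-b|\le2M(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, the derivative of $\im w$ in the real direction is $2\re(1-i\lambda)^{-2}$. It is at least $-2$ on the closed upper half-plane. If in addition $|\lambda|\le1/4$, it is at least $2(4/5)^2\cos(1/2)>1$. For $x$ between $b$ and $b'$, at least nine tenths of the $\lambda_j$ are within $s/4$ of $x$. Hence $-s\,\partial_x\Psi(x,s)\ge0.9-0.2$, which proves Part 1.

For Part 2, we may assume $R(b)\le R(b')$ and $b\ne b'$. If $|b-b'|\le10R(b)$, Part 1 with $s=44R(b)$ gives $0.7|b-b'|\le M(b)+M(b')$.

Otherwise, take $s=|b-b'|$. The discs defining $R(b)$ and $R(b')$ contain a common root, so $s\le2R(b')$. At least nine tenths of the points $(\lambda_j-b')/s$ lie within $1/10$ of $(b-b')/s=\pm1$. Since $\im w(\pm1)=\pm1$ and $|w'|\le2$, we get $|\Psi(b',s)|\ge0.9\cdot0.8-0.1>1/2$. Thus $|b-b'|\le2M(b')$.

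It follows that $b'-2M(b')\le b+2M(b)$ for all $b$ and $b'$. So $b-2M(b)\le\hat\beta\le b+2M(b)$.
\end{proof}

Now condition on $U=u$. The numbers $\mu_j=\lambda_j-\beta$ are the roots associated with the pair $(X,u)$. In the next lemma, $W_k$ refers to this pair, so that $\Psi(\beta,s)=\im W_1(s)$.

\begin{lemma}\label{lem:roots}
Suppose that $u\ne0$ and $p\ge1$.
\begin{enumerate}
\item For every fixed $s_1>0$, we have $\big\|\sup_{0<s\le s_1}s|\Psi(\beta,s)|\big\|_p\le Cs_1\epsilon_p$.
\item There is an absolute constant $C_2\ge1$ such that, with $s_*=C_2q\sqrt\kappa\,\tau$, we have $\Prob(R(\beta)>s_*)\le e^{-p}$ whenever $\epsilon_p\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ds}, the supremum in Part 1 is at most $\int_0^{s_1}|\im W_1(s)-\frac12\im W_2(s)|\,ds$. Lemma \ref{lem:null} and Minkowski's inequality give the claim.

For Part 2, apply Jensen's formula to the polynomial $\zeta\mapsto P(X+\zeta u)$. Its zeros have moduli $1/|\mu_j|$, for those $j$ with $\mu_j\ne0$. Hence, for $s>0$,
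\[
\frac1m\sum_j\log^+\frac{|\mu_j|}s=\frac1{2\pi}\int_0^{2\pi}\ell(X+s^{-1}e^{i\phi}u)\,d\phi-\ell(X).
\]
Fubini's theorem applies as after Lemma \ref{lem:fourier}. By \eqref{eq:shift}, the expectation of this quantity is at most $Cq\sqrt\kappa\,\tau/s$.

By \eqref{eq:w}, the function $1-\re w(\lambda)$ is nonnegative, and it is at least $1$ when $|\lambda|\ge1$. Moreover,
\[
1-\re w(\lambda)\le\frac{2|\lambda|}{|1-i\lambda|}\le2\min(1,|\lambda|)\le\frac1{50}+2\log^+(100e|\lambda|).
\]
Thus $\E(1-\re W_1(s_*))\le1/50+C/C_2\le1/20$ if $C_2$ is large. By Lemma \ref{lem:null}, if $\epsilon_p\le c$, then $1-\re W_1(s_*)\le1/10$ with probability at least $1-e^{-p}$. On this event, at most $m/10$ of the $\mu_j$ have modulus at least $s_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Part 2 follows from Lemma \ref{lem:null}, with $t=2^j$ and $p=\log((2n+1)/\delta)$, and a union bound over $j$. This fixes $C_1$.

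If $u=0$, all the roots equal $\beta$. Then $\hat\beta=\beta$, and $S=1$ if $\beta\ne0$, so Parts 1 and 3 hold. Assume from now on that $u\ne0$. Take $p=\log(3/\delta)$. In both parts, the hypothesis makes $\epsilon_p$ small, and in particular $p\le n$.

For Part 1, Lemmas \ref{lem:det} and \ref{lem:roots} show that with probability at least $1-2e^{-p}$,
\[
|\hat\beta-\beta|\le2M(\beta)\le2\sup_{0<s\le44s_*}s|\Psi(\beta,s)|\le Cs_*\epsilon_p.
\]
This is the stated bound.

For Part 3, write $\varepsilon=\varepsilon(\delta/n)$, so that $\epsilon_p\le2\varepsilon$ and $n^{-1/2}\le\varepsilon\le c$. The hypothesis reads $|\beta|>C_3s_*\varepsilon$, where we may choose $C_3\ge1$. Put $s_1=4(s_*+|\beta|)$, and note that $\log(\hat s/|\beta|)=\ell(X+u/\beta)-\ell(X)$. By Lemma \ref{lem:roots} and Proposition \ref{prop:conc}, the following hold together with probability at least $1-\delta$:
\[
R(\beta)\le s_*,\qquad \sup_{0<s\le2s_1}s|\Psi(\beta,s)|\le Cs_1\varepsilon,\qquad \Big|\log\frac{\hat s}{|\beta|}\Big|\le\frac{Cs_*}{|\beta|}+C\varepsilon.
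\]
Since $s_*/|\beta|\le\sqrt n$, the last bound gives $|\log_2(s_1/\hat s)|\le C\sqrt n$. This is at most $n-1$ if $c$ is small, because $n\ge c^{-2}$. So some $s=2^j\hat s$ with $|j|\le n$ lies in $[s_1,2s_1]$. For this $s$, Part 1 of Lemma \ref{lem:det}, with $b=\beta$ and $b'=0$, gives
\[
S\ge|\Psi(0,s)|\ge\frac{0.7|\beta|}{2s_1}-C\varepsilon\ge\frac1{24}\min(1,C_3\varepsilon)-C\varepsilon.
\]
The right-hand side exceeds $C_1\varepsilon$ if $C_3$ is large and $c$ is small.
\end{proof}

\section{The lower bound: Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We put a prior on block diagonal covariances, under which a block of $d$ observations carries a bounded amount of information about $r$. For nonnegative integrable functions, write
\[
H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \Delta(f,g)=\int\frac{(f-g)^2}{f+g},\qquad\text{so that}\quad H^2\le\Delta\le2H^2.
\]
Let $\mathcal E$ be the set of positive definite $d\times d$ matrices with condition number at most $d^{20}$.

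\begin{lemma}\label{lem:round}
There is a dictionary in $\R^d$ of at most $d^{13d}$ atoms whose cone contains $\mathcal E$.
\end{lemma}

\begin{proof}
Take the integer vectors with entries of modulus at most $d^{11}$. Rescale $A\in\mathcal E$ so that its smallest eigenvalue is $d$. Then $A-dI=\sum_{j=1}^dv_jv_j\tp$ with $|v_j|^2\le d^{21}$. Round the entries of $v_j$ to neighboring integers, independently and without bias. The result $\tilde v_j$ is a random atom. The matrix $\sum_j\E\tilde v_j\tilde v_j\tp$ equals $A-dI$ plus a diagonal matrix with entries at most $d/4$. Adding a nonnegative diagonal matrix to it therefore gives $A$.
\end{proof}

Let $\Sigma_r=\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)$. Let $p_r(Z\mid A)$ be the density of a centered Gaussian $d\times2$ matrix $Z$ whose columns have covariance $A$ and cross-covariance $rA$.

\begin{lemma}\label{lem:prior}
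There is a probability measure on $\mathcal E$ for which the mixtures $\bar p_r$ of the densities $p_r(\cdot\mid A)$ satisfy $H^2(\bar p_0,\bar p_r)\le Cr^2$ for $0\le r\le1/2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the law of $A=(G\tp G)^{-1}$, where $G$ is a $d\times d$ matrix of independent standard normal variables. Integrating $p_r(Z\mid A)$ against the Wishart density of $A^{-1}$ gives
\[
p_r(Z)\propto(\det\Sigma_r)^{-d/2}\det(I+Z\Sigma_r^{-1}Z\tp)^{-(d+2)/2}=\det\Sigma_r\cdot\det(\Sigma_r+Z\tp Z)^{-(d+2)/2}.
\]
This matrix $t$ law has a second description \cite{Dickey}. Draw two independent $\N(0,\Sigma_r^{-1})$ vectors, let $V$ be the sum of their outer products, and draw the rows of $Z$ independently from $\N(0,V^{-1})$. Integrating against the Wishart density of $V$ gives the same expression. So $Z$ is a randomization of two bivariate normal observations, by a rule that does not depend on $r$. Randomization does not increase $H^2$, and hence
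\begin{equation}\label{eq:two}
\Delta(p_0,p_r)\le Cr^2.
\end{equation}

We now restrict $\Pi$ to $\mathcal E$. By Markov's inequality, the squared Frobenius norm of $G$ exceeds $2d^6$ with probability at most $d^{-4}/2$. The norm of each column of $G^{-1}$ is distributed as $1/|g|$ with $g\sim\N(0,1)$, so one of them exceeds $2d^5$ with probability at most $d^{-4}/2$. Outside these events, the condition number of $A$ is at most $8d^{17}\le d^{20}$. Thus $\Pi(\mathcal E^c)\le d^{-4}$.

Let $\nu$ be the sum of the joint laws of $(A,Z)$ under $0$ and under $r$, and put
\[
D=\frac{p_0(Z\mid A)-p_r(Z\mid A)}{p_0(Z\mid A)+p_r(Z\mid A)}.
\]
Then $|D|$ is at most the modulus of the log-likelihood ratio. That ratio is a sum of $d$ terms, one for each row of $A^{-1/2}Z$, and each term has $L^4(\nu)$ norm at most $Cr$. So $\|D\|_{L^4(\nu)}\le Cdr$. For measurable sets $\mathcal E'$ and $\Omega'$, and $f_r=\int_{\mathcal E'}p_r(\cdot\mid A)\,\Pi(dA)$, two applications of the Cauchy--Schwarz inequality give
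\begin{equation}\label{eq:local}
\int_{\Omega'}\frac{(f_0-f_r)^2}{f_0+f_r}\le\int_{\mathcal E'\times\Omega'}D^2\,d\nu\le Cd^2r^2\,\nu(\mathcal E'\times\Omega')^{1/2}.
\end{equation}

Write $p_r=a_r+b_r$, where $a_r$ and $b_r$ are the contributions of $\mathcal E$ and $\mathcal E^c$. By \eqref{eq:local}, $\Delta(b_0,b_r)\le Cr^2$. Let $\Omega=\{b_0+b_r\le a_0+a_r\}$. Using $(a_0-a_r)^2\le2(p_0-p_r)^2+2(b_0-b_r)^2$ and \eqref{eq:two}, we get
\[
\int_\Omega\frac{(a_0-a_r)^2}{a_0+a_r}\le4\Delta(p_0,p_r)+2\Delta(b_0,b_r)\le Cr^2.
\]
Also $\nu(\mathcal E\times\Omega^c)=\int_{\Omega^c}(a_0+a_r)\le\int(b_0+b_r)\le2d^{-4}$. By \eqref{eq:local}, the integral over $\Omega^c$ is at most $Cr^2$ as well. Hence $\Delta(a_0,a_r)\le Cr^2$, and the prior $\Pi(\cdot\mid\mathcal E)$ has the required property.
\end{proof}

To prove Theorem \ref{thm:lower}, take $\lceil n/d\rceil$ blocks of $d$ coordinates. On each block, use the dictionary of Lemma \ref{lem:round}, and draw the covariance independently from the prior of Lemma \ref{lem:prior}. Keep the first $n$ coordinates. The resulting dictionary has at most $nd^{13d}$ atoms, and the random covariance belongs to $\K(\A,1)$. Since $H^2$ is subadditive over products, the laws of $(X,Y)$ under $0$ and $r$ are at squared Hellinger distance at most $Cnr^2/d$. For $r=c\sqrt{d/n}$, their total variation distance is thus at most $1/2$. The two error probabilities of any test, averaged over the prior, then add up to at least $1/2$. \qed

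\section{Computation}\label{sec:comp}

Lemma \ref{lem:poly} obtains $P$ from a linear system which does not involve the data, but which has $\binom{2n-2}{n-1}$ unknowns. For a general dictionary, Theorems \ref{thm:main} and \ref{thm:reg} therefore describe what is statistically possible, and we do not know whether the same rates can be attained in polynomial time. We have also not optimized the constants. In two cases, an admissible polynomial is explicit and $q$ is bounded.
\begin{enumerate}
\item If $\A$ is a basis, the product of the coordinates in that basis is $1$-admissible. For processes with independent increments, the $\lambda_j$ are then the ratios of the increments of $Y$ to those of $X$. Under constant correlation these are Cauchy variables, and the formula for $\E\Psi(0,\sigma)$ reduces to the harmonic mean value property of the Cauchy law (see \cite{McC}).
\item Suppose that there are $n=2m-1$ consecutive observations, and let $\mathsf H(x)=(x_{i+j-1})_{i,j\le m}$. If $a$ satisfies a linear recurrence of order $k$ with constant coefficients, then $\mathsf H(a)$ has rank at most $k$. So $\det\mathsf H(x)$ is $k$-admissible for the dictionary of all such sequences. With $k=3$, this covers cases (a) and (d) of Corollary \ref{cor:ts}, and in particular the processes of \cite{EVY} with $H$ unknown. The $\lambda_j$ are obtained from the eigenvalues of $\mathsf H(X)^{-1}\mathsf H(Y)$, and the error of $\hat\rho$ is $O(\sqrt{\kappa/n})$.
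\end{enumerate}

\end{document}
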